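# Living Within One's Means: Nearly Tight Bounds for Growing a Connected Steiner Network under Multistage Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network planner who fears the worst case may place a budget on every decision that she could be called on to make. Gupta, Ravi and Sinha showed that in the two-stage Steiner tree problem, all such budgets can be met up to a constant factor. We ask how this guarantee changes when information arrives over $h$ stages, described by an explicit scenario tree. If the network must be connected to the root after every stage, we show that the best factor attainable in polynomial time is linear in $h$ up to a logarithm, unless P = NP. Our LP rounding algorithm works in any graph and exceeds each budget by a factor of $O(h)$. Conversely, for every sufficiently large fixed $h$, a factor of $\Omega(h/\log h)$ is NP-hard even on a star with unit edges, where the expected cost can be minimized exactly. If the network may be disconnected in intermediate stages, the lower bound still holds and we obtain a factor of $O(h^2)$.

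## 1. Introduction

Networks are built over many planning periods, and forecasts of demand improve from one period to the next. Stochastic programming describes this situation by a tree of scenarios, and usually asks for the plan of least expected cost. Such a plan may call for a very large outlay in an unlikely scenario.

To control this risk, Gupta, Ravi and Sinha [14] introduced *risk-bounded* network design. In their two-stage model, there is one budget for the initial investment and one for each scenario. They round a linear program *locally*, charging each decision only to its own variables, and so meet all budgets up to a constant factor.

We ask whether such guarantees survive a longer horizon. For expected cost there is reason for optimism: the approximation ratios of multistage set cover and vertex cover need not grow with the number of stages [5]. We show that budgets behave differently, and determine their dependence on the horizon almost exactly.

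### 1.1. Steiner Trees with Multistage Budgets

The input contains a connected graph $G=(V,E)$ with lengths $c_e>0$ and a root $r$. It also contains an explicitly listed *scenario tree*, whose $h$ levels are the *stages*. We speak of *vertices* of $G$ and *nodes* of the scenario tree. A node $a$ represents everything learned up to its stage. It has a terminal set $S_a\subseteq V$, a price $\sigma_a>0$ per unit length, and a spending limit. Dividing the limit by $\sigma_a$ gives a *budget* $B_a$ on the length bought at $a$.

A *plan* assigns an edge set $E_a$ to each node. The network $N_a$, consisting of the edges bought at $a$ and its ancestors, must join every terminal of $S_a$ to $r$. The plan has *overrun* $\alpha$ if

$$c(E_a)\le \alpha B_a\qquad\text{for every node }a,$$

and it *meets the budgets* if this holds with $\alpha=1$. A plan is *connected* if every $N_a$ is a connected subgraph containing $r$, where the empty network counts as the single vertex $r$. The risk-bounded relaxation of [14] is written for connected plans with $h=2$.

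**Theorem 1** *There is an algorithm, polynomial in the size of the graph and the scenario tree, that either correctly reports that no connected plan meets the budgets, or returns a connected plan with overrun $80(h+2)$.*

### 1.2. The Price of Many Stages

Our main result is that the dependence on $h$ can hardly be improved, even in the simplest graphs.

**Theorem 2** *There is a constant $C$ such that, for all fixed integers $\alpha\ge2$ and $h\ge C\alpha\log\alpha$, it is NP-hard to distinguish $h$-stage instances in which some plan meets the budgets from those with no plan of overrun $\alpha$. This holds when $G$ is a star centered at $r$ with unit lengths, and terminals appear only in the last stage.*

Every plan on a star is connected. Thus, unless P = NP, the best polynomial-time guarantee for connected plans lies between $\Omega(h/\log h)$ and $O(h)$.

The difficulty is due entirely to the budgets. Without them the edges of a star do not interact, and a dynamic program on the scenario tree finds the purchase times of least expected cost for each edge.

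### 1.3. Disconnected Plans

A plan may profit from buying edges that will be joined to the root only later. Theorem 2 covers such plans, and our algorithm competes with them at a further loss.

**Theorem 3** *There is a polynomial-time algorithm that either correctly reports that no plan, connected or not, meets the budgets, or returns a connected plan with overrun $80h(h+2)$.*

For this version we do not close the gap between $h/\log h$ and $h^2$.

### 1.4. Our Techniques

1. The algorithm follows the outline of [14]: the LP defines a radius around each vertex, and a moat-growing procedure is capped according to these radii. Repeating a two-stage analysis would compound its losses. We instead define the radius by *average* fractional connectivity, with a threshold that rises by about $1/h$ per stage. A constant relation between radii and distances can then be maintained throughout.

2. In the hardness proof, the first stage must guess the labels of a Label Cover instance. The later stages form a game of constant size. Its budgets allow the planner to follow the purchasing schedule of any one label. We show that an adversary needs only $O(\alpha\log\alpha)$ rounds to defeat a planner who has overrun $\alpha$ and has not committed to a short list of labels. The adversary runs exponentially many attacks at once, and reweights them so that the planner cannot delay all of them.

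### 1.5. Modeling Choices and Generality

Probabilities play no part in meeting budgets. If they are given, we can minimize expected cost in our LP. Since the rounding is local, the plan of Theorem 1 then also has expected cost at most $80(h+2)$ times that of any connected plan meeting the budgets.

One might allow unspent money to be carried forward, or require spending limits to depend only on the stage. The lower bound survives both changes. The instances of Theorem 2 have $n$ edges and budgets $1\le B_a\le n$. Give each node $a$ of stage $j$ the limit $(2n)^j$ and the price $\sigma_a=(2n)^j/B_a$. Prices then at least double in each stage. Exceeding the cumulative limits by a factor of at most $\alpha$ implies overrun $2\alpha$ in our sense.

## 2. Related Work

**Two-stage risk models:** The closest work is that of Gupta, Ravi and Sinha [14], from which we take the budget model, the use of connected solutions, and the capping of the primal-dual method of [1, 10]. Dhamdhere et al. [6] minimize worst-case total cost, and our Lemma 4 extends their greedy argument for connecting the first stage. Swamy [21] studies budgets that may be exceeded with small probability. Linhares and Swamy [17] apply the local rounding of [14] to distributionally robust problems. Zey [23] compares formulations for both connected and disconnected first stages.

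**Multistage optimization:** Hayrapetyan, Swamy and Tardos [15] and Gupta et al. [13] give $O(h)$-approximations for the expected cost of multistage Steiner tree. These do not bound the expenditure at individual nodes. Swamy and Shmoys [22] lose a factor of $h$ for covering problems, a loss that Byrka and Srinivasan [5] remove for expected cost. Gupta, Nagarajan and Vazirani [12] obtain an $O(h)$-approximation for worst-case total cost when scenarios are specified by cardinalities. Their analysis also uses thresholds that change with the stage. We know of no earlier algorithm or hardness result for Steiner trees with a budget at each node of a tree with more than two stages.

**Tools for the lower bound:** We use long codes [3] over the layered Label Cover of Dinur et al. [8], in the chain form used by Brandts, Wrochna and Živný [4]. Our integrality gap example resembles the cup games of [7, 16]. The adversary uses multiplicative weights [18], and it fixes coordinates until the remaining ones are well spread, as in [11].

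## 3. Multistage risk-bounded Steiner tree

In this section we prove Theorems 1 and 3. We write $d$ for shortest-path distance, $\mathcal B(v,s)=\{u:d(u,v)\le s\}$ for a ball, and $\delta(W)$ for the set of edges with exactly one end in $W$.

### 3.1. Connected solutions

We first show that Theorem 3 follows from Theorem 1, applied with the budgets $hB_a$.

**Lemma 4** *If some plan meets the budgets, then some connected plan has overrun $h$.*

**Proof:** Let $E_a$ and $N_a$ describe the given plan. An *extension* of a connected network $T\ni r$ is a nonempty edge set $Q$, disjoint from $T$, such that $T\cup Q$ is connected.

We build networks $T_b$ from the top down. At a node $b$ of stage $j$, start from the parent's network, or from $\{r\}$ if $j=1$. Keep adding extensions $Q$ with $c(Q\cap N_b)\ge (j/h)\,c(Q)$ until none remains. Every terminal of $S_b$ is now in $T_b$. Otherwise its path to $r$ in $N_b$, stopped on reaching $T_b$, would be such an extension.

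Let $Q_b$ be the union of the added sets, and let $a$ be the parent of $b$. If $Q_b$ is nonempty, it is an extension of $T_a$. The stopping rule at $a$ then gives $c(Q_b\cap N_a)\le\frac{j-1}{h}c(Q_b)$. This also holds for $j=1$, with $N_a=\emptyset$. Hence

$$B_b\ge c(E_b)\ge c(Q_b\cap N_b)-c(Q_b\cap N_a)\ge c(Q_b)/h. \qquad\square$$

### 3.2. The relaxation

Each node $b$ has a vector $x_b\in\mathbb R_{\ge0}^E$. Give the top node a fictitious parent $0$ in stage $0$. We define the *connectivity* $\kappa_b(U)$ of a vertex set $U$ recursively. Let $\kappa_0(U)$ be $1$ if $r\in U$ and $0$ otherwise. For a node $b$ with parent $a$, let

$$\kappa_b(U)=\min_{W\supseteq U}\ \big\{x_b(\delta(W))+\kappa_a(W)\big\}.$$

Each $\kappa_b$ is monotone, takes values in $[0,1]$, and equals $1$ on sets containing $r$. Taking $W=U$ shows that

$$x_b(\delta(U))\ge\kappa_b(U)-\kappa_a(U). \tag{1}$$

The relaxation is

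$$c\cdot x_a\le B_a,\qquad x_a\ge0,\qquad \kappa_a(\{v\})\ge1\quad\text{for all }a\text{ and }v\in S_a. \tag{LP}$$

This can be written as a linear program of polynomial size. Let $a_1,\dots,a_j=a$ be the path from the top node to $a$. Take $j$ copies of $G$, with capacities $x_{a_i}$ in copy $i$. For $i>1$, join each vertex of copy $i$ to its counterpart in copy $i-1$ by an arc of infinite capacity. Join $r$ in copy $1$ to a sink by a unit arc. Unrolling the recursion shows that $\kappa_a(U)$ is the value of a minimum cut between $U$ in copy $j$ and the sink. Each connectivity constraint therefore asks for a unit flow, as in the two-stage formulation of [14].

**Lemma 5** *A connected plan meeting the budgets gives a feasible solution of (LP).*

**Proof:** Let $x_b$ be the indicator of $E_b$. We show by induction that $\kappa_b(U)=1$ whenever $U$ contains a vertex of $N_b$, starting from $N_0=\{r\}$. Let $W\supseteq U$. If $W$ meets the parent's network $N_a$, then $\kappa_a(W)=1$. Otherwise $r\notin W$, so some edge of the connected network $N_b$ leaves $W$. This edge is not in $N_a$, and so $x_b(\delta(W))\ge1$. □

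No rounding of (LP) can guarantee an overrun $\alpha<h$. To see this, take an integer $p\ge \max\{2,h/(h-\alpha)\}$ and a unit star with $p^{h-1}$ leaves. The nodes of stage $j$ are the sequences $X_1\supset\dots\supset X_j$ of sets of leaves with $|X_i|=p^{h-i}$. Such a node has budget $|X_j|/h$, and in the last stage its terminal set is $X_h$. Buying $1/h$ of the edge to each leaf in $X_j$ is feasible for (LP). A plan with overrun $\alpha$, however, buys at most a $1-1/p$ fraction of these edges. There is always a child whose edges are all unbought, and this leads to an unserved terminal.

### 3.3. LP rounding algorithm

**Rounding Overview** Fix a feasible solution $x$. We process nodes from the top down and build connected networks $T_a$, starting from $T_0=\{r\}$. Each vertex has a radius $\rho_a(v)$ at each node, and we maintain

$$d(v,T_a)\le 8\rho_a(v)\qquad\text{for all }v\in V. \tag{2}$$

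When radii shrink, we restore (2) in two steps. Direct paths first bring the network near the affected vertices. Capped moats then finish the work.

**(1) Radius definition** Let $\gamma=1/(h+2)$ and $\theta_j=(j+1)\gamma$ for $0\le j\le h$. For a node $a$ of stage $j$, put $g_a(v,s)=\kappa_a(\mathcal B(v,s))$. This is a nondecreasing, right-continuous step function of $s$ that eventually equals $1$. In the spirit of Mettu and Plaxton [19], define

$$\rho_a(v)=\inf\Big\{R>0:\ \frac1R\int_0^R g_a(v,s)\,ds\ge\theta_j\Big\}.$$

The radius is finite because $\theta_j<1$, and it can be computed from at most $|V|$ minimum cuts. The average in the definition is continuous and nondecreasing in $R$, so

$$\int_0^R g_a(v,s)\,ds\ \le\ \theta_jR\ \text{ if }R\le\rho_a(v),\qquad \int_0^R g_a(v,s)\,ds\ \ge\ \theta_jR\ \text{ if }R\ge\rho_a(v). \tag{3}$$

By monotonicity and right-continuity, we also have

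$$g_a(v,\rho_a(v))\ge\theta_j. \tag{4}$$

Since $\rho_0(v)\ge d(v,r)$, the invariant (2) holds initially. A terminal $v\in S_a$ has $\rho_a(v)=0$, so (2) implies that it is served.

**(2) Caps** For the rest of the section, fix a node $b$ of stage $j$ whose parent $a$ satisfies (2). Call a vertex $v$ *late* if $d(v,T_a)>8\rho_b(v)$. A late vertex has $\rho_b(v)<\rho_a(v)$. Its *cap* $R(v)$ is the least $s\in[\rho_b(v),\rho_a(v)]$ with $g_a(v,s)\ge\theta_{j-1}+\gamma/2$. If there is no such $s$, let $R(v)=\rho_a(v)$.

The cap may be much smaller than $\rho_a(v)$. Even so, the ball that it defines contains enough of $x_b$ to pay for a path to $T_a$.

**Lemma 6** *Every late vertex $v$ satisfies $\int_0^{R(v)}x_b(\delta(\mathcal B(v,s)))\,ds\ge\gamma\rho_a(v)/2$.*

**Proof:** Write $R=R(v)$ and $\rho=\rho_a(v)$. By (3), we have $\int_0^R g_b\ge\theta_jR$. By (3) and the definition of the cap,

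$$\int_0^R g_a=\int_0^\rho g_a-\int_R^\rho g_a\le\theta_{j-1}\rho-\Big(\theta_{j-1}+\frac\gamma2\Big)(\rho-R)=\theta_{j-1}R-\frac\gamma2(\rho-R).$$

Subtracting and using (1) gives the lower bound $\gamma R+\gamma(\rho-R)/2\ge\gamma\rho/2$. □

**(3) Direct paths** Scan the late vertices in nondecreasing order of their caps. Select $v$ if $\mathcal B(v,R(v))$ is disjoint from the corresponding balls of the vertices already selected. Join each selected vertex to $T_a$ by a shortest path, and call the resulting network $T'$. By the order of the scan,

$$d(v,T')\le2R(v)\qquad\text{for every late }v. \tag{5}$$

**Lemma 7** *The direct paths have total length at most $(32/\gamma)\,c\cdot x_b$.*

**Proof:** By (2), the path from $v$ has length at most $8\rho_a(v)$. This is at most $16/\gamma$ times the integral in Lemma 6.

Consider an edge $e$ and one of its ends $u$. The vertex $u$ lies in the ball of at most one selected vertex $v$. The edge leaves $\mathcal B(v,s)$ from $u$ only when $d(u,v)\le s<d(u,v)+c_e$. The integrals of all selected vertices therefore sum to at most $2\,c\cdot x_b$. □

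**(4) Component growth** Start with $Z=\emptyset$ and scan the late vertices again, now in nondecreasing order of $\rho_b$. Add $v$ to $Z$ if $d(v,T'\cup Z)>8\rho_b(v)$. Connecting $Z$ to $T'$ will establish (2) at $b$. By the scan order and (5), distinct vertices $u,v\in Z$ satisfy

$$d(u,v)>8\max\{\rho_b(u),\rho_b(v)\},\qquad\text{and every }v\in Z\text{ has }R(v)>4\rho_b(v). \tag{6}$$

At time $t\ge0$, the *clusters* are the components of the graph on $Z$ that joins pairs at distance at most $2t$. The *moat* of a cluster $C$ is $M(C,t)=\bigcup_{v\in C}\mathcal B(v,t)$. Its accumulated growth is

$$Y(C,t)=\int_0^t\#\{\text{clusters at time }t'\text{ that are contained in }C\}\,dt'.$$

Initially every cluster is an *active* singleton. We process the following events one at a time.

- Two clusters merge at time $t$. If at least one is active, buy a path of length $2t$ between them. The union is active exactly when both were.
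- An active cluster $C$ has $2Y(C,t)\ge R(v)$ for some $v\in C$. Buy a shortest path from $v$ to $T'$ and make $C$ inactive. We say that $C$ is *capped*.

The vertices of an active cluster are connected to each other, and those of an inactive cluster are connected to $T'$. Eventually all clusters are inactive, and we let $T_b$ be the resulting network. Let $Y$ be the integral over time of the number of active clusters.

**Lemma 8** *The paths bought during component growth have total length at most $6Y$.*

**Proof:** The number of active clusters only decreases, so $Y$ is the sum of the times of its unit decrements. A merge that buys a path at time $t$ causes one such decrement. These paths thus cost at most $2Y$.

By (5), capping $C$ costs at most $2R(v)\le4Y(C,t)$. Capped clusters are pairwise disjoint, and all earlier clusters inside them were active. Their values $Y(C,t)$ therefore sum to at most $Y$. □

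**Lemma 9** *We have $Y\le(8/\gamma)\,c\cdot x_b$.*

**Proof:** Let $C$ be active at a time $t$ when no event occurs. Suppose that some $v\in C$ has $\rho_b(v)\le t$. By (4), $\kappa_b(M(C,t))\ge\theta_j$.

The paths joining $C$ have total length $2(Y(C,t)-t)$. Hence $M(C,t)\subseteq\mathcal B(v,s)$ for $s=2Y(C,t)$. Here $\rho_b(v)\le s<R(v)$, so the definition of the cap gives $\kappa_a(M(C,t))<\theta_{j-1}+\gamma/2$. By (1),

$$x_b(\delta(M(C,t)))\ge\gamma/2.$$

By (6), each $v\in Z$ is an active singleton until at least time $2\rho_b(v)$. The active clusters excluded by our supposition are therefore singletons, and they contribute $\sum_{v\in Z}\rho_b(v)\le Y/2$ to $Y$. It follows that

$$\int\sum_{C\text{ active}}x_b(\delta(M(C,t)))\,dt\ge\gamma Y/4.$$

At any given time, the moats are disjoint. An edge $e$ leaves the moat containing its end $u$ only when $d(u,Z)\le t<d(u,Z)+c_e$. The left side is thus at most $2\,c\cdot x_b$. □

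**Theorem 10** *Any feasible solution of (LP) can be rounded in polynomial time to a connected plan with $c(E_b)\le80(h+2)\,c\cdot x_b$ at every node $b$.*

**Proof:** Let $E_b$ be the set of edges of $T_b$ that are not in $T_a$. Lemmas 7, 8 and 9 bound its length by $(32+48)\,c\cdot x_b/\gamma$. □

Together with Lemma 5, this proves Theorem 1. The rounding at a node reads only the variables of that node and its ancestors.

## 4. Hardness on stars

We now prove Theorem 2. We call the leaves of the star *items*, and say that an item is bought when its edge is.

### 4.1. The construction

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies an edge $e=(v,w)$ if $\pi_e$ sends the label of its left end $v$ to that of its right end $w$. The following is a consequence of the PCP theorem and parallel repetition, applied to formulas with bounded occurrences.

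**Theorem 11** *([2, 9, 20]) For every fixed $\varepsilon\in(0,1/2]$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which no labeling satisfies more than an $\varepsilon$ fraction of the edges. This holds with $|\Sigma|\le(1/\varepsilon)^{O(1)}$ and degrees bounded by a function of $\varepsilon$.*

**Parameters** Given $\alpha$, set

$$q=8\alpha,\quad s=16\alpha,\quad K=32\alpha,\quad k=2q+2,\quad H=4qK^q,\quad\varepsilon=(kH)^{-2}.$$

Take an instance from Theorem 11. From now on, a *label* means an element of $I=\Sigma^{k-1}$. Put $t=|I|$ and

$$D=\big\lceil 4kK^q\,(q\ln(t+1)+1)\big\rceil.$$

Let $L$ be the least integer with $(3/4)^L\,D\,2^s<1$. Since $\log t=O(\alpha^2\log\alpha)$, both $\log D$ and $L$ are $O(\alpha\log\alpha)$. We may therefore assume that $m=h-1$ is at least $3L$. Finally, let $M_0=1$, and for $1\le p\le m$ let

$$\Lambda_p=3^t(M_{p-1}+1),\qquad M_p=2\Lambda_p(3^t+\alpha).$$

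All these numbers are constants.

**Chains** A *chain* is any sequence of $k-1$ Label Cover edges $e_p=(v_p,w_p)$. For $1\le j\le k$, its *question in layer $j$* is

$$u_j=(w_1,\dots,w_{j-1},v_j,\dots,v_{k-1}).$$

For $j\le j'$, the chain defines a map $\pi_{jj'}:I\to I$. It applies $\pi_{e_p}$ in each coordinate $p$ with $j\le p<j'$, and leaves the others unchanged. Thus $\pi_{1j'}=\pi_{jj'}\circ\pi_{1j}$. Let $\deg(u)$ be the number of chains containing the question $u$. It is bounded by a constant.

**Items** For each question $u$ and each function $y:I\to\{1,\dots,K\}$, create a *class* $(u,y)$ of $2M_m\deg(u)$ items. Let $n$ be the total number of items.

The *items of a chain* are those in the classes $(u_j,y)$ of its $k$ questions. Relative to this chain, an item $z$ of class $(u_j,y)$ begins with the *debt set*

$$U(z)=\{i\in I:\ y(\pi_{1j}(i))\ne1\}.$$

Informally, each label describes a purchasing schedule, and $U(z)$ lists the schedules that have not yet bought $z$.

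**Scenarios** A *move* for a chain assigns a set $Q(z)\subseteq I$ to each of its items, and replaces $U(z)$ by $U(z)\setminus Q(z)$. The *load* of the move is $\max_{i\in I}|\{z:i\in Q(z)\}|$.

The top node of the scenario tree has budget $n/K$. For $1\le p\le m$, a node of stage $p+1$ consists of a chain and a sequence of $p$ moves for it. Its parent is obtained by deleting the last move, and is the top node when $p=1$. Its budget is the load of its last move, or $1$ if that load is zero. In stage $h$, the terminals are the items of the chain whose debt sets have become empty. There are no other terminals.

Each chain has a constant number of items, and hence of nodes. The construction therefore takes polynomial time.

**Lemma 12** *If the Label Cover instance is satisfiable, then some plan meets the budgets.*

**Proof:** Applying a satisfying labeling in each coordinate gives every question $u$ a label $f(u)\in I$. In every chain, $\pi_{1j}(f(u_1))=f(u_j)$. At the top node, buy the classes $(u,y)$ with $y(f(u))=1$. These contain exactly $n/K$ items.

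Once a chain is revealed, put $i=f(u_1)$. At each move, buy the items with $i\in Q(z)$, which is within the budget. At every node, each item of the chain with $i\notin U(z)$ has been bought. In particular, all terminals are served. □

For the rest of the section, assume that no labeling satisfies more than an $\varepsilon$ fraction of the edges. Suppose, for a contradiction, that a plan with overrun $\alpha$ exists, and fix one.

### 4.2. The first stage

Call a class *open* if at least half of its items are unbought after the first stage. A *hitting set* for a family of sets is a set that meets every member. In the plan of Lemma 12, a single label hits the debt sets of all open classes of a chain. We show that in the present case, even $q$ labels cannot do so.

**Lemma 13** *Some chain has open classes, not necessarily distinct, whose initial debt sets $U_1,\dots,U_D$ have no hitting set of size at most $q$.*

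**Proof:** Choose a chain, a layer $j$ and a function $y$ uniformly at random. Then $(u_j,y)$ is distributed as the class of a uniformly random item. At most $\alpha n/K=n/32$ items are bought in the first stage, so this class is open with probability at least $15/16$.

Call a question *good* if at least half of its classes are open. The question $u_j$ fails to be good with probability at most $1/8$. By Markov's inequality, a random chain has at least $k/2=q+1$ good questions with probability at least $3/4$.

We next assign a list of labels to each good question $u$. Call a set $J\subseteq I$ with $|J|\le q$ *blocked* if, among the functions $y$ equal to $1$ on $J$, fewer than a quarter give open classes $(u,y)$. The empty set is not blocked.

Let $J_1,\dots,J_N$ be a maximal family of pairwise disjoint blocked sets. For random $y$, let $F$ indicate that $(u,y)$ is open, and let $A_\nu$ indicate that $y$ equals $1$ on $J_\nu$. The variables $A_\nu$ are independent, with means $p_\nu\ge K^{-q}$, and $\operatorname{Cov}(F,A_\nu)\le-p_\nu/4$. Bessel's inequality gives

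$$\frac14\ge\operatorname{Var}F\ge\sum_{\nu=1}^N\frac{\operatorname{Cov}(F,A_\nu)^2}{p_\nu(1-p_\nu)}\ge\frac{N}{16K^q}.$$

The list $\mathcal L(u)=\bigcup_\nu J_\nu$ thus has at most $H$ labels. By maximality, it meets every blocked set. Give the other questions empty lists.

Fix $j<j'$. For any assignment $f$ of labels to questions, a random chain satisfies $\pi_{jj'}(f(u_j))=f(u_{j'})$ with probability at most $\varepsilon$. Indeed, once all edges except $e_j$ are fixed, $u_j$ depends only on $v_j$ and $u_{j'}$ only on $w_j$. The $j$th coordinates of their labels then form a labeling of the original instance.

Apply this with $f$ chosen at random from the nonempty lists, and arbitrarily elsewhere. It shows that $\pi_{jj'}(\mathcal L(u_j))$ meets $\mathcal L(u_{j'})$ with probability at most $H^2\varepsilon$. The probability that this happens for some pair $j<j'$ is at most $1/2$. We can therefore fix a chain with at least $q+1$ good questions for which the sets $\pi_{1j}^{-1}(\mathcal L(u_j))$ are pairwise disjoint.

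Now let $J\subseteq I$ have at most $q$ elements. For some good $u_j$, the set $\pi_{1j}(J)$ misses $\mathcal L(u_j)$, and so is not blocked. Hence, with probability at least $1/(4kK^q)$, a uniformly random class of the chain is open and has a debt set disjoint from $J$.

Sample $D$ classes independently. The probability that some $J$ has no such class in the sample is at most $(t+1)^q e^{-D/(4kK^q)}<1$. Fix a sample that works for every $J$, discard the classes that are not open, and repeat others to restore the count. □

### 4.3. The later stages

Fix the chain of Lemma 13. We walk down the scenario tree, choosing one move per *round*, and will arrive at an unserved terminal.

When $p$ rounds remain, call a set $U\subseteq I$ *held* if at least $M_p$ unbought items $z$ of the chain have $U(z)\subseteq U$. Supersets of held sets are held. Initially, $U_1,\dots,U_D$ are held. Our goal is to hold the empty set after the last round.

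**Offers** An *offer* is a pair $(U,Q)$, with $U$ held and $Q\subseteq U$, together with a nonnegative weight. A finite collection of offers is *admissible* if, for every label $i$, the offers with $i\in Q$ have total weight at most $1$. After the next round, an offer is *accepted* if $U\setminus Q$ is held, and *rejected* otherwise.

**Lemma 14** *For any admissible collection, there is a move after which all held sets remain held and the rejected offers have total weight at most $2\alpha$.*

**Proof:** Suppose that $p\ge1$ rounds remain. Offers with $Q=\emptyset$ can be ignored, since the first conclusion implies that they are accepted. Merge offers with the same pair by adding their weights. At most $3^t$ offers remain, each of weight at most $1$.

For an offer $(U,Q)$ of weight $\omega$, reserve $\lceil\Lambda_p\omega\rceil+M_{p-1}\le2\Lambda_p$ unbought items with debt sets contained in $U$. The reserved sets can be chosen disjoint, because $M_p\ge2\Lambda_p3^t$. Put $Q(z)=Q$ for the items reserved for $(U,Q)$, and $Q(z)=\emptyset$ for unreserved items.

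By admissibility, the load is at most $\Lambda_p+3^t(M_{p-1}+1)=2\Lambda_p$. The plan therefore buys at most $2\alpha\Lambda_p$ items. Debt sets only shrink and $M_p-2\alpha\Lambda_p\ge M_{p-1}$, so held sets remain held. An offer of weight $\omega$ is rejected only if more than $\Lambda_p\omega$ of its reserved items are bought. Summing over rejected offers completes the proof. □

In particular, we can pass a round by making no offers. The sets $U_\ell$ may be far too large to empty one label at a time, so we first shrink them all simultaneously.

**Lemma 15** *After $L$ rounds, we can hold a subset of $U_\ell$ of size at most $s$ for every $\ell\le D$.*

**Proof:** We run one process for each $\ell$. Write $U=U_\ell$. A vector $\xi\in\{1,\dots,s\}^U$ represents the intention to remove label $i$ in step $\xi_i$.

The process maintains a counter $\tau$, a set $J\subseteq U$, and a set $X$ of vectors that all agree on $J$. Its invariants are:

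(a) $|X|\ge2^{|J|-\tau}s^{|U|-|J|}$;

(b) for every $\xi\in X$, the set $J\cup\{i\in U:\xi_i>\tau\}$ is held.

Initially $\tau=0$, $J=\emptyset$, and $X$ contains all vectors. Since $|X|\le s^{|U|-|J|}$, invariant (a) implies $|J|\le\tau$. The process finishes when $\tau=s$, at which point $J$ is the required subset.

Before each round, an unfinished process repeats the following operation for as long as possible. If more than a $2/s$ fraction of $X$ shares one value in a coordinate $i\notin J$, keep only those vectors and add $i$ to $J$. This preserves both invariants.

Give the unfinished processes shares $\lambda_\ell$ that are proportional to $2^{s-\tau_\ell}$ and sum to $1$. For every $\xi\in X$, process $\ell$ makes the offer

$$\big(J\cup\{i\in U:\xi_i>\tau\},\ \ \{i\in U\setminus J:\xi_i=\tau+1\}\big)\qquad\text{with weight }\frac{\lambda_\ell\, s}{2|X|}.$$

Any one label is removed by at most a $2/s$ fraction of these offers, which have total weight at most $\lambda_\ell$. The whole collection is therefore admissible, and we apply Lemma 14.

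If at least half of a process's offers are accepted, it keeps the corresponding vectors and increments $\tau$. This preserves the invariants. Otherwise the process *stalls* and keeps its state.

A stalled process has rejected weight greater than $\lambda_\ell s/4=4\alpha\lambda_\ell$. The stalled processes thus have total share at most $1/2$. Consequently, the sum of $2^{s-\tau_\ell}$ over unfinished processes falls to at most $3/4$ of its value in each round. It starts at $D2^s$, so every process finishes within $L$ rounds. □

Replace each $U_\ell$ by the subset just obtained. The family still has no hitting set of size at most $q=8\alpha$.

**Lemma 16** *After $2L$ further rounds, we can hold the empty set.*

**Proof:** For each label $i$, let

$$\Phi_i=\sum_{\ell:\ i\in U_\ell}2^{|U_\ell|}.$$

Initially $\Phi_i\le D2^s$. In each round, for every $\ell$ and every $i\in U_\ell$, make the offer $(U_\ell,\{i\})$ with weight $2^{|U_\ell|}/\Phi_i$. This collection is admissible. Apply Lemma 14. Whenever an index $\ell$ has an accepted offer, choose one and delete its label from $U_\ell$. All the sets $U_\ell$ remain held, and no $\Phi_i$ increases.

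Call a label *contested* in a round if its rejected offers weigh more than $1/2$. At most $4\alpha$ labels are contested in each round. If $i$ is not contested, then terms making up at least half of $\Phi_i$ are halved or disappear. In that case $\Phi_i$ falls to at most $3/4$ of its value.

A label with $\Phi_i>0$ at the end was therefore contested in more than $L$ of the $2L$ rounds. There are at most $8\alpha$ such labels, and they form the union of the final sets $U_\ell$. If all these sets were nonempty, their union would be a hitting set of size at most $q$. So one of them is empty. □

We pass any remaining rounds. At the resulting node of stage $h$, some unbought item has an empty debt set. It is an unserved terminal, which is a contradiction. Together with Lemma 12 and Theorem 11, this proves Theorem 2.

## 5. Future work

For connected plans, our bounds differ by a factor of $O(\log h)$. This factor comes from the $\alpha^{\Theta(\alpha)}$ classes in Lemma 13, and we do not know whether an algorithm can exploit it. Such an algorithm would have to go beyond (LP), whose gap is at least $h$.

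For disconnected plans, it would suffice to show that (LP) becomes feasible when the budgets are multiplied by a constant. Theorem 10 would then improve Theorem 3 to $O(h)$. It would also be interesting to incorporate the routing costs of [14] into multistage budgets.
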